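# Discovery of Semi-Markovian Causal Models from All Equality Constraints under Weaker Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Faithfulness assumption can be weakened, with no loss of inferential power, to an assumption about adjacent variables alone. For semi-Markovian causal models this has been shown for discovery from conditional independence. These models also impose other equality constraints, which can be highly informative even when no conditional independence holds. We show that Faithfulness can still be weakened without loss when all equality constraints are used. The reason is a rigidity theorem: if one nested Markov model contains another and has no more densely adjacent pairs, then the two are equal. This holds on every finite state space, although the number of adjacent pairs does not determine the dimension of a model. Consequently, for almost every distribution generated by a semi-Markovian causal model, the sparsest compatible graphs are exactly those with the same equality constraints as the true graph.

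## 1 Introduction

Constraint-based causal discovery rests on two assumptions. The Markov assumption says that the constraints entailed by the causal structure hold in the distribution, and Faithfulness says that no others do. The second is much harder to defend, so it matters how much of it is really needed.

Without latent variables, it can be replaced by Adjacency-faithfulness [Ramsey et al., 2006] or by the assumption that the true graph has as few edges as possible [Raskutti and Uhler, 2018]. Whenever Faithfulness does hold, these select the same graphs as it does [Zhalama et al., 2017]. Zhalama et al. [2019] call such weakenings *conservative*, and establish them for semi-Markovian causal models, which allow latent confounding. Bernstein et al. [2020] prove a related result for sparsest ancestral graphs.

These results use only conditional independence. A confounded structure also entails Verma constraints [Robins, 1986; Verma and Pearl, 1990; Tian and Pearl, 2002]. The nested Markov model collects both kinds [Richardson et al., 2023], and for discrete variables it captures every equality constraint of the structure [Evans, 2018]. It thus marks the limit of what equality constraints can reveal. Nested models have been learned by penalizing the number of parameters [Shpitser et al., 2012; Bhattacharya et al., 2021]. In the Gaussian case, counting parameters amounts to counting suitably defined adjacencies [Shpitser et al., 2018]. In the discrete case the two counts can differ exponentially, and it has been unclear whether an assumption about adjacent pairs can reach the limit.

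In this paper we show that it can. We prove that a strictly larger nested model always has an additional densely adjacent pair. From this we obtain two conservative weakenings of Faithfulness, a discovery procedure that is uniformly sound under a margin on adjacent pairs alone, and an exact criterion for when the absence of edges is testable.

Section 2 fixes terminology and Section 3 reviews the results for conditional independence. Section 4 states the main theorems, Section 5 applies them to discovery, and Section 6 concludes. The theorems are proved in the appendices.

## 2 Preliminaries

A *semi-Markovian causal model* (SMCM) is a graph on a set $V$ of $n$ variables with directed edges ($\to$), bi-directed edges ($\leftrightarrow$) and no directed cycle. Two vertices may share an edge of each kind. A nonempty vertex set is *connected* if the bi-directed edges within it connect it. The *districts* of a set are its maximal connected subsets. A *sink* is a vertex with no child. We write $\mathrm{pa}(D)$ for the set of vertices with a child in $D$, which may intersect $D$, and $\triangle$ for symmetric difference.

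Throughout, $\mathcal P$ is one fixed family of distributions over $V$. In the *discrete case* it consists of all strictly positive distributions in which each variable $v$ takes a given finite number $k_v\ge2$ of values. In the *Gaussian case* it consists of all centered nonsingular Gaussians.

Given an ordering of $V$, a density is the product of its chain-rule factors $p(x_v\mid x_{<v})$. To *randomize* $v$ is to replace its factor by the uniform (or standard normal) density.

**Definition 1 (constraint).** A *constraint separating $a$ and $y$* is given by an ordering with $a<y$ and a sequence of marginalizations and randomizations of distinct variables, none of which involves $y$ or marginalizes $a$. It states that after these operations the factor of $y$ does not depend on $x_a$.

There are finitely many constraints. Those that use only marginalization are the conditional independence statements.

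**Definition 2 (nested Markov model).** Fix a topological ordering of an SMCM $G$. A *route* starts from $C=V$ and repeatedly takes one of two steps:

1. Marginalize a vertex of $C$ that has no child in $C$, and remove it from $C$.
2. Replace $C$ by a nonempty union of its districts, and randomize the vertices thereby removed.

The *kernel* $q$ at any stage is the product of the current factors of the vertices in $C$. The model $\mathcal N(G)$ consists of those $P\in\mathcal P$ for which, on every route, $q$ depends only on the variables in $C\cup\mathrm{pa}(C)$.

This is the model of Richardson et al. [2023] in the recursive form of Evans and Richardson [2019]. It does not depend on the ordering. A kernel is free of a randomized variable exactly when all its factors are, so $\mathcal N(G)$ is defined by a finite list of constraints. If $G$ is obtained from $H$ by deleting edges, every route of $H$ is a route of $G$, and so $\mathcal N(G)\subseteq\mathcal N(H)$.

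We say that $G$ *entails* a constraint if it holds throughout $\mathcal N(G)$. Graphs $G$ and $H$ are *equivalent* if $\mathcal N(G)=\mathcal N(H)$.

## 3 Faithfulness and its weakening for learning from conditional independence

An *inducing path* is a path whose inner vertices are all colliders and ancestors of an endpoint. Two vertices are *virtually adjacent* if such a path joins them, or equivalently, if the graph entails no conditional independence between them.

Zhalama et al. [2019] consider the assumption that virtually adjacent variables are dependent given every set. They also consider the assumption that the true graph has the fewest virtual adjacencies among the graphs whose entailed independencies hold. They show that both are conservative. In essence, if one SMCM entails all the independencies of another, and the two have the same virtual adjacencies, then they entail the same independencies. This is not automatic: the same authors show that it fails for cyclic graphs.

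Their proof converts an SMCM to an ancestral graph and applies the equivalence criterion of Ali et al. [2009]. That conversion discards all Verma constraints, and the loss can be severe. Consider the graph $L_n$ on $\{1,\dots,n\}$ with edges $i\to i+1$ and $i\leftrightarrow i+2$. For $i<j$, one of
$$i\leftrightarrow i+2\leftrightarrow\cdots\leftrightarrow j,\qquad i\to i+1\leftrightarrow\cdots\leftrightarrow j$$
is an inducing path. So $L_n$ has only $2n-3$ edges, yet conditional independence cannot distinguish it from a complete graph.

## 4 Weakening Faithfulness for learning from all equality constraints

Let $G$ be the true SMCM and $P\in\mathcal P$ the true distribution. From now on the two basic assumptions take the following form.

**Causal Markov assumption.** $P\in\mathcal N(G)$.

**Causal Faithfulness assumption.** Every constraint that holds in $P$ is entailed by $G$.

We want to restrict Faithfulness to adjacent pairs, but neither familiar notion of adjacency will do. Ordinary adjacency is too narrow, for the reason given by Zhalama et al. [2019]: it cannot exclude adding $2\leftrightarrow3$ to a true chain $1\to2\to3$. Virtual adjacency is now too wide. In the graph $1\to2\to3\to4$ with $2\leftrightarrow4$, the vertices $1$ and $4$ are virtually adjacent. Yet the graph entails a constraint separating them, namely that
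$$\sum_{x_2}p(x_2\mid x_1)\,p(x_4\mid x_1,x_2,x_3)$$
does not depend on $x_1$. The right notion lies between the two.

**Definition 3 (witness, dense adjacency).** A connected set $D$ *witnesses* a set $A$ if $A\triangle D\subseteq\mathrm{pa}(D)$. Let $\mathcal S(G)$ be the collection of sets that have a witness in $G$. Distinct vertices $a,y$ are *densely adjacent* if $\{a,y\}\in\mathcal S(G)$, and $\delta(G)$ is the number of such pairs.

These are reformulations of the parametrizable sets of Evans [2018] and the densely connected pairs of Shpitser et al. [2018]. A pair is densely adjacent exactly when $G$ entails no constraint separating it (Lemma 2). The first assumption below therefore covers as many pairs as possible.

**D(ense)-adjacency-faithfulness assumption.** No constraint that holds in $P$ separates two vertices that are densely adjacent in $G$.

**D(ense)-adjacency-minimality assumption.** No SMCM $H$ with $P\in\mathcal N(H)$ has $\delta(H)<\delta(G)$.

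It is not evident that these are strong enough, since pairs account for few of a model's parameters. A star on $n$ binary variables has $2n-1$ parameters when its edges point outward and $2^{n-1}+n-1$ when they point inward. One model might therefore lie strictly inside another and differ from it only in higher-order interactions. Our main result excludes this.

**Theorem 1 (rigidity).** *If $\mathcal N(G)\subseteq\mathcal N(H)$ and $\delta(H)\le\delta(G)$, then $\mathcal N(G)=\mathcal N(H)$.*

The Gaussian case is a dimension count based on Shpitser et al. [2018]; compare the treatment of linear models by van Ommen [2024]. The substance of the theorem is the discrete case, which includes binary variables and places no restriction on the mechanisms or the latent variables.

**Theorem 2.** *Given the causal Markov assumption, D-adjacency-faithfulness and D-adjacency-minimality are conservative weakenings of Faithfulness. That is, for each of the two:*

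*(a) It follows from Faithfulness, and the converse fails in general.*

*(b) If some SMCM satisfies Markov and Faithfulness with $P$, then an SMCM that satisfies Markov with $P$ satisfies the assumption if and only if it satisfies Faithfulness.*

In $L_n$, no connected set contains a directed edge, so a witness of $A$ is a subset of $A$. Dense adjacency is then just adjacency. For a faithful distribution, either assumption therefore singles out the $2n-3$ truly adjacent pairs, together with everything else that equality constraints determine.

## 5 Causal discovery of SMCMs under the weaker assumptions

**Corollary 1.** *For all $P\in\mathcal N(G)$ outside a subset of lower dimension, the SMCMs $H$ that minimize $\delta(H)$ subject to $P\in\mathcal N(H)$ are exactly those equivalent to $G$.*

*Proof.* By Lemma 3(a), Faithfulness holds outside such a subset. By Theorem 2(b), the minimizers are then the graphs that entail exactly the constraints of $P$. ∎

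In the discrete case, the distributions actually generated by $G$ have full dimension in $\mathcal N(G)$ (Proposition 1). So the corollary applies to almost all of them.

The weakening also has a use with finite samples. In the discrete case, define the *discrepancy* of a constraint as the largest change in the factor of $y$ produced by changing $x_a$ alone. Given $m$ independent observations, accept the constraints whose empirical discrepancy is at most $m^{-1/4}$. Output every SMCM whose defining constraints are all accepted and in which no accepted constraint separates a densely adjacent pair. (If some cell is empty, output all SMCMs.)

**Corollary 2.** *(a) Fix $\eta,\lambda>0$. Consider the pairs $(G,P)$ with $P\in\mathcal N(G)$ such that all cell probabilities are at least $\eta$ and all constraints separating densely adjacent pairs have discrepancy at least $\lambda$. Uniformly over these pairs, the output contains $G$ with probability tending to one.*

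*(b) If $G$ satisfies Markov and Faithfulness with $P$, then the output is exactly the equivalence class of $G$ with probability tending to one.*

*Proof.* The finitely many discrepancies are Lipschitz functions of $P$ on the set where all cells are at least $\eta/2$. Their estimation errors are thus uniformly $O_P(m^{-1/2})$, which gives (a). For fixed $P$, the accepted constraints are exactly the true ones with probability tending to one, and Theorem 2(b) gives (b). ∎

So uniform soundness requires no margin on other pairs, and no information is given up in the limit. We make no claim about the running time of this exhaustive procedure.

Finally, Shpitser et al. [2009] used Verma constraints to test for extraneous edges. Theorem 1 and Lemma 2 show exactly when such a test exists.

**Corollary 3.** *Deleting a set of edges from an SMCM creates a new equality constraint if and only if it destroys a dense adjacency.*

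This can be checked in polynomial time by Lemma 1(c).

## 6 Conclusion

Assumptions about densely adjacent pairs retain the whole inferential power of Faithfulness, even when discovery uses every equality constraint of a semi-Markovian causal model. Encoding them efficiently in Answer Set Programming remains to be explored.

We end with a complication that arises for inequality constraints. Start from the empty graph on three binary variables, and add in turn the edges $1\to2$, $2\to3$, $2\leftrightarrow3$ and $1\to3$. Each addition strictly enlarges the set of distributions that the graph can generate, the last because of the instrumental inequality [Pearl, 1995]. This gives four strict increases with only three pairs of variables. Hence no notion of adjacency can extend Theorem 1 to inequalities.

---

Appendix A collects facts about witnesses and nested models. Appendix B turns inclusion of models into a relation between graphs. Appendix C analyzes that relation and proves the theorems.

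## A Witnesses and Nested Markov Models

The *linear model* of $G$ consists of the covariance matrices $(I-M)^{-1}\Omega(I-M)^{-\top}$. Here $M_{vu}=0$ unless $u\to v$, and $\Omega$ is positive definite with $\Omega_{uv}=0$ for $u\ne v$ unless $u\leftrightarrow v$. A connected set reached by a route is called *intrinsic*. We use two groups of published results.

**Proposition 1** [Evans and Richardson, 2019; Evans, 2018]. In the discrete case, $\mathcal N(G)$ is a smooth manifold of dimension
$$d(G)=\sum_{C\text{ intrinsic}}\ \prod_{v\in C\setminus\mathrm{pa}(C)}(k_v-1)\prod_{v\in\mathrm{pa}(C)}k_v,$$
and it lies in the image of a polynomial map on $\mathbb R^{d(G)}$. The positive distributions generated by $G$, with one unrestricted latent parent for each bi-directed edge, form a subset of $\mathcal N(G)$ of the same dimension.

**Proposition 2** [Shpitser et al., 2018]. Every SMCM $G$ has a *maximal arid projection* $G^\dagger$. This is an SMCM with exactly one edge for each densely adjacent pair of $G$ and no other edges, and $\mathcal N(G^\dagger)=\mathcal N(G)$. In the Gaussian case, $\mathcal N(G)$ contains the linear model of $G$ and equals that of $G^\dagger$, whose parametrization is injective. Its dimension is therefore $n+\delta(G)$.

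Write $\mathrm{last}(A)$ for the last vertex of a nonempty set $A$ in the topological ordering. *Pruning for $A$* is the following route. If some vertex of $C\setminus A$ has no child in $C$, marginalize it. Otherwise $\mathrm{last}(C)=\mathrm{last}(A)$, and we pass to the district of this vertex. Stop when $C$ no longer changes.

**Lemma 1.**

(a) Every witness of $A$ contains $\mathrm{last}(A)$ and every sink in $A$. A vertex outside $A$ with no child in its own district of $V$ lies in no witness of $A$.

(b) If $D,D'$ witness $A,A'$ and $D\cup D'$ is connected, then $D\cup D'$ witnesses $A\cup A'$. In particular, each $A\in\mathcal S(G)$ has a largest witness $W_G(A)$.

(c) If $A\in\mathcal S(G)$, pruning for $A$ ends at $W_G(A)$. Otherwise it ends at a set $C$ with $A\not\subseteq C\cup\mathrm{pa}(C)$.

(d) $d(G)=\sum_{A\in\mathcal S(G)}\prod_{v\in A}(k_v-1)$.

*Proof.* (a) If $D$ witnesses $A$, a vertex with no child in $D$ belongs to both $A$ and $D$ or to neither. Apply this to the vertices named and to $\mathrm{last}(A\cup D)$.

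(b) We have $(A\cup A')\triangle(D\cup D')\subseteq(A\triangle D)\cup(A'\triangle D')$. All witnesses of $A$ intersect, by (a).

(c) Suppose a route marginalizes no vertex of $A$ and keeps $\mathrm{last}(A)$ in $C$. Then it keeps every witness $D$ of $A$ in $C$. Indeed, the vertices of $D\setminus A$ have children in $D$, and $D$ is connected and contains $\mathrm{last}(A)$. Pruning is such a route. Its final set is connected and satisfies $C\setminus A\subseteq\mathrm{pa}(C)$, so it witnesses $A$ exactly when $A\subseteq C\cup\mathrm{pa}(C)$. Both claims follow.

(d) A route ending at a witness $C$ of $A$ marginalizes no vertex of $C\cup\mathrm{pa}(C)\supseteq A$. By the argument for (c), $C=W_G(A)$. So each $A\in\mathcal S(G)$ has exactly one intrinsic witness. A connected $C$ witnesses precisely the sets between $C\setminus\mathrm{pa}(C)$ and $C\cup\mathrm{pa}(C)$. Now expand $k_v=1+(k_v-1)$ in Proposition 1. ∎

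**Lemma 2.** Vertices $a,y$ are densely adjacent in $G$ if and only if $G$ entails no constraint separating them.

*Proof.* Suppose they are not densely adjacent, with $a<y$. Pruning for $\{a,y\}$ ends with $y\in C$ and $a\notin C\cup\mathrm{pa}(C)$, which gives an entailed constraint.

Suppose they are densely adjacent. Take a distribution in which $a$ and $y$ are dependent and every other variable is independent of all the rest. It lies in the model of the single edge between $a$ and $y$ in $G^\dagger$, hence in $\mathcal N(G^\dagger)=\mathcal N(G)$. It violates every constraint separating $a$ and $y$. ∎

**Lemma 3.** (a) A constraint that $H$ does not entail holds only on a lower-dimensional subset of $\mathcal N(H)$. (b) If $\mathcal N(G)\subseteq\mathcal N(H)$ and the dimensions agree, then the models are equal.

*Proof.* After denominators are cleared, a constraint is a system of polynomial equations in the cell probabilities or covariances. Let $d$ be the dimension of $\mathcal N(H)$. This model lies in a polynomial image of $\mathbb R^d$, so its Zariski closure is irreducible of dimension $d$. Proper subvarieties have smaller dimension, which gives (a). In (b), the constraints defining $\mathcal N(G)$ hold on a subset of full dimension, so $H$ entails them. ∎

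## B From Inclusion of Models to Graphs

We first use Gaussian distributions to prove a purely graphical fact, Lemma 5.

**Lemma 4.** $A\in\mathcal S(G)$ if and only if some sequence of covariance matrices in the Gaussian model $\mathcal N(G)$ converges to a matrix whose null space is spanned by a nonzero vector with support $A$.

*Proof.* Let $D$ witness $A$. For each $v\in A\triangle D$, choose one edge from $v$ into $D$ and give it coefficient $1$. Set the other entries of $M$ to zero. Let $\Omega_0$ be the Laplacian of a bi-directed spanning tree of $D$, extended by the identity outside $D$. Its null space is spanned by $\mathbf 1_D$. Take $\Omega=\Omega_0+tI$ and let $t\downarrow0$. The limiting covariance has null space spanned by
$$(I-M)^\top\mathbf 1_D=\mathbf 1_D-\mathbf 1_{A\triangle D},$$
whose support is $A$.

Conversely, take such a sequence with null vector $w$. Put $y=\mathrm{last}(A)$ and prune for $A$. We claim that at every stage the kernels converge to a degenerate Gaussian kernel under which $w^\top x=0$ is, up to scale, the only almost sure linear relation.

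This holds initially, and it survives the marginalization of a vertex outside $A$. At a district step, $y=\mathrm{last}(C)$ and $w_y\ne0$, so the limiting covariance of $C\setminus\{y\}$ is nonsingular. Hence the regression coefficients and residual variances of all the factors converge. In the limit the factor of $y$ is the equation $w^\top x=0$, and every other factor has positive variance. Retaining a subset of these factors that includes the factor of $y$ preserves the claim.

The final kernels, and hence their limit, depend only on $C\cup\mathrm{pa}(C)$. So $w$ is supported there, and Lemma 1(c) gives $A\in\mathcal S(G)$. ∎

**Lemma 5.** If $H$ is obtained from $G$ by adding edges and has the same dense adjacencies, then $\mathcal S(H)=\mathcal S(G)$.

*Proof.* One Gaussian model contains the other, and their dimensions agree by Proposition 2. They are equal by Lemma 3(b). Now apply Lemma 4. ∎

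Next we examine a discrete model near a product distribution. The first-order analysis is due to Evans [2018], and Evans [2020] studies the local geometry of overlapping models. We need an explicit second-order invariant.

**Definition 4.** Sets $B,B'\in\mathcal S(G)$ are *joined in $G$* if $B\cup B'\in\mathcal S(G)$ and $W_G(B)\cup W_G(B')\subseteq W_G(B\cup B')$. We write $G\preceq H$ if $\mathcal S(G)\subseteq\mathcal S(H)$ and the following holds:

> **(J)** If $B,B'\in\mathcal S(G)$ and some nonempty $E\notin\mathcal S(H)$ satisfies $B\triangle B'\subseteq E\subseteq B\cup B'$, then $B,B'$ are joined in $G$ if and only if they are joined in $H$.

By Lemma 1(b), sets with intersecting witnesses are joined. The relation $\preceq$ is transitive. If $G\preceq H$ and $\mathcal S(G)=\mathcal S(H)$, then also $H\preceq G$.

**Lemma 6.** If $\mathcal N(G)\subseteq\mathcal N(H)$ on some finite state space, then $G\preceq H$. In particular, $G\preceq H$ whenever $H$ is obtained from $G$ by adding edges.

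*Proof.* Let $\mu$ be a positive product distribution that gives the first value of each variable probability $1/3$. Let $\chi_v$ be the standardized indicator of that value, so that $\mathbb E\chi_v=0$, $\mathbb E\chi_v^2=1$ and $\mathbb E\chi_v^3\neq0$. Put $\chi_A=\prod_{v\in A}\chi_v$. Expectations are under $\mu$, and $\mathbb E_v$ averages over $x_v$ alone. We write all kernels as densities relative to $\mu$, so that they equal $1$ at $\mu$.

*First order.* Let $\Lambda_A$ be the space of functions of $x_A$ with mean zero in each coordinate. These spaces decompose the space of all functions orthogonally, and $\dim\Lambda_A=\prod_{v\in A}(k_v-1)$.

Take a curve in $\mathcal N(G)$ through $\mu$ and a nonempty $A\notin\mathcal S(G)$, and prune for $A$. The $\Lambda_A$-component of the derivative of $\log q$ never changes. Indeed, a marginalization applies $\mathbb E_v$ with $v\notin A$, and a district step discards terms that do not involve $\mathrm{last}(A)$. The final kernel is free of some variable of $A$, so this component is zero.

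The tangent space at $\mu$ therefore lies in $\bigoplus_{A\in\mathcal S(G)}\Lambda_A$. It equals this space by Lemma 1(d). The same holds for $H$, so $\mathcal S(G)\subseteq\mathcal S(H)$.

*Second order.* Let $B,B',E$ be as in (J). Choose a smooth family $P_{s,t}$ in $\mathcal N(G)$ with $P_{0,0}=\mu$ and first derivatives $\chi_B$ and $\chi_{B'}$. Prune for $E$ in either one of the two graphs, and follow the quantity
$$\kappa=\mathbb E[\chi_E\,\partial_s\partial_t\log q],$$
with all derivatives taken at the origin. At the end $\kappa=0$, because $E$ has no witness in either graph. Call $B$ *present* while $\partial_sq=\chi_B$, and call $B'$ present while $\partial_tq=\chi_{B'}$.

A district step leaves $\kappa$ unchanged, as before. The derivative of the factor of $v$ is a function of $x_{\le v}$ with mean zero in $x_v$. So $\chi_B$ comes entirely from the factor of $\mathrm{last}(B)$. Thus $B$ stays present if that vertex stays in $C$, and otherwise $\partial_sq$ becomes zero for good.

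Marginalizing $v\notin E$ keeps $B$ present if $v\notin B$, and otherwise makes $\partial_sq$ zero for good. It replaces $\partial_s\partial_t\log q$ by
$$\mathbb E_v[\partial_s\partial_t\log q]+\mathbb E_v[\partial_sq\,\partial_tq]-\mathbb E_v[\partial_sq]\,\mathbb E_v[\partial_tq].$$
So $\kappa$ changes only if both sets are present and $v\in B\cap B'$. Call this a *collision*. It can occur at most once, and it adds to $\kappa$ the amount
$$\theta=\mathbb E[\chi_E\chi_B\chi_{B'}]=\prod_{u\in E\cap B\cap B'}\mathbb E\chi_u^3\neq0.$$

The initial value of $\kappa$ is therefore $-\theta$ if a collision occurs and $0$ otherwise. That value depends only on the family $P_{s,t}$, so a collision occurs in $G$ if and only if one occurs in $H$. It remains to show that, in either graph, a collision occurs exactly when $B,B'$ are joined.

Suppose a collision occurs at $v$. Both sets are present, so $C\supseteq W(B)\cup W(B')$ by the proof of Lemma 1(c). The vertex $v\in B\cap B'$ has no child in $C$, so it lies in both witnesses. Hence the sets are joined.

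Conversely, suppose they are joined, and put $U=B\cup B'$. Until a vertex of $U$ is marginalized, $C$ contains $W(U)$. To see this for a district step, note that $\mathrm{last}(C)\in E\subseteq U$ and $\mathrm{last}(U)\in C$, so the two vertices coincide. During this time both sets are present. Some vertex of $U$ must be marginalized, since otherwise the final set would satisfy $E\subseteq U\subseteq C\cup\mathrm{pa}(C)$. The first such vertex lies in $U\setminus E\subseteq B\cap B'$, and it gives a collision. ∎

## C Conservative Weakenings of Faithfulness

**Lemma 7.** Suppose $G\preceq H$, and every densely adjacent pair of $H$ is adjacent in $G$. Then $\mathcal S(G)=\mathcal S(H)$.

*Proof.* Call a set *bad* if it lies in $\mathcal S(H)\setminus\mathcal S(G)$. The adjacent pairs of $G$ coincide with the densely adjacent pairs of either graph, so a bad set has at least three elements. We use induction on $|V|$ and suppose that a bad set exists. Let $Z$ be the set of vertices that have no child in their own district in $H$. It contains every sink of $H$ and meets every district of $H$.

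**Step 1: every bad set contains $Z$.** Let $z\in Z$. By Lemma 1(a), sets that avoid $z$ have the same witnesses in $H$ and in $H-z$. Let $G_z$ be $G$ with the edges at $z$ deleted. Then $G_z\preceq G\preceq H$, and restricting to sets that avoid $z$ gives $G-z\preceq H-z$. The hypothesis on pairs is inherited. By induction, $\mathcal S(H-z)=\mathcal S(G-z)\subseteq\mathcal S(G)$.

**Step 2: we may assume that every sink of $H$ is a sink of $G$.** We change one edge at a time, in the spirit of Zhang and Spirtes [2005]. Let $y$ be a sink of $H$ with $y\to z$ in $G$, and let $G^+$ be $G$ with $y\leftrightarrow z$ added. We claim that $\mathcal S(G^+)\subseteq\mathcal S(H)$.

Suppose instead that $D$ witnesses some $A\notin\mathcal S(H)$ in $G^+$. Then $D$ is not connected in $G$, so there it has two districts $D_1\ni y$ and $D_2\ni z$. Choose a child $c(v)\in D$ for each $v\in A\triangle D$, and put
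$$B_i=\big(D_i\triangle c^{-1}(D_i)\big)\cup\{y\}.$$
Then $D_i$ witnesses $B_i$ in $G$; for $i=2$ this uses the edge $y\to z$. Moreover,
$$B_1\triangle B_2=A\setminus\{y\}\subseteq A\subseteq B_1\cup B_2\subseteq A\cup D.$$
Both sets contain the sink $y$ of $H$, so they are joined in $H$. By (J) they are joined in $G$. So $W_G(B_1\cup B_2)$ contains $D$, and by the last inclusion above it witnesses $A$ in $G$. This contradicts $A\notin\mathcal S(H)$ and proves the claim.

Let $G'$ be $G^+$ without $y\to z$. The graphs $G$, $G^+$ and $G'$ have the same adjacencies and, by the claim, the same dense adjacencies. Lemma 5 gives $\mathcal S(G')=\mathcal S(G^+)=\mathcal S(G)$, so $G'\preceq G^+\preceq G\preceq H$. Replace $G$ by $G'$ and repeat. The bad sets do not change.

In Steps 3–5, $y$ is any sink of $H$. Let $R_y$ be the set of neighbors $u$ of $y$ in $G$ such that $\{a,u,y\}\notin\mathcal S(G)$ for every non-neighbor $a\ne y$.

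**Step 3: $R_y$ contains the parents of $y$ in $H$. For sets containing $y$, adding or deleting elements of $R_y$ does not affect membership in $\mathcal S(G)$.** Let $u\to y$ in $H$. Then $u$ is a neighbor of $y$ in $G$. Any witness of $\{a,u,y\}$ in $H$ also witnesses $\{a,y\}$. Hence $u\in R_y$.

Now let $u\in R_y$, and add $u\to y$ to $G$ if it is absent. A witness $D$ of a new densely adjacent pair would have to rely on this edge, so it would contain $y$. Since $y$ is a sink, the pair would be $\{a,y\}$ for a non-neighbor $a$, and $u$ would lie in $D$. But then $D$ would witness $\{a,u,y\}$ in $G$, which is impossible. So there is no new pair, and $\mathcal S(G)$ is unchanged by Lemma 5. In the enlarged graph the assertion about $u$ is immediate, since every relevant witness contains its child $y$.

**Step 4: let $B\in\mathcal S(H)$ avoid $y$ and be joined with $\{y\}$ in $H$. If $B\cup\{y\}\in\mathcal S(G)$ and $B\not\subseteq R_y$, then $W_G(B)\subseteq W_G(B\cup\{y\})$.** By Step 1, $B\in\mathcal S(G)$. If $B$ contains a non-neighbor of $y$, call it $a$. Otherwise take $u\in B\setminus R_y$ and a non-neighbor $a$ with $\{a,u,y\}\in\mathcal S(G)$. In both cases $T=B\cup\{a,y\}$ lies in $\mathcal S(G)$, by Lemma 1(b).

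We have $W_H(B)\subseteq W_H(B\cup\{y\})\subseteq W_H(T)$. Applying (J) to $B$ and $T$ with $E=\{a,y\}$ gives $W_G(B)\subseteq W_G(T)$. If $a\in B$, we are done.

Otherwise all vertices of $B$ are neighbors of $y$. If some vertex of $W_G(B)$ has a bi-directed edge to $y$, we are done by Lemma 1(b). If not, the vertices of $B\cap W_G(B)$ are parents of $y$, and the other vertices of $B$ have children in $W_G(B)$. Then $W_G(T)$ witnesses $\{a,y\}$, a contradiction.

**Step 5: splitting a set at $y$.** Let $A\in\mathcal S(H)$ contain $y$. We construct sets $F_1,\dots,F_m\in\mathcal S(G)$ that avoid $y$, are each joined with $\{y\}$ in $H$, and have the following property.

> **(∗)** Suppose that for every $F_j\not\subseteq R_y$ there is a set $W_j\supseteq W_G(F_j)\cup\{y\}$, connected in $G$, with $W_j\setminus(A\cup F_j)\subseteq\mathrm{pa}_G(W_j)$. Then $A\in\mathcal S(G)$.

We work first in $H$. Let $D=W_H(A)$, and let $D_1,\dots,D_k$ be the districts of $D\setminus\{y\}$. Choose a child $c(v)\in D$ for each $v\in A\triangle D$. For nonempty $I\subseteq\{1,\dots,k\}$, put
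$$D_I=\bigcup_{i\in I}D_i,\qquad B_I=D_I\triangle c^{-1}(D_I).$$
Then $\mathrm{last}(B_I)=\mathrm{last}(D_I)$, the set $D_I\cup\{y\}$ witnesses $B_I\cup\{y\}$, and $D_i$ witnesses $B_{\{i\}}$.

Partition $\{1,\dots,k\}$ into as few parts $I_1,\dots,I_m$ as possible subject to $B_{I_j}\in\mathcal S(H)$, and put $F_j=B_{I_j}$. By Step 1, $F_j\in\mathcal S(G)$. Also
$$A=\{y\}\triangle c^{-1}(y)\triangle F_1\triangle\cdots\triangle F_m,\qquad c^{-1}(y)\subseteq R_y.\tag{1}$$

We need the following observation. If $F\in\mathcal S(H)$ is a subset of $(A\cup D)\setminus\{y\}$ and $\mathrm{last}(F)\in D_i$, then $W_H(F)\subseteq D_i$. Indeed, $D\cup W_H(F)$ is connected and witnesses $A$, so it equals $D$, while $W_H(F)$ is connected and avoids $y$.

It follows that $W_H(F_j)\subseteq D_{I_j}$, so $F_j$ is joined with $\{y\}$ in $H$. It also follows that $F_j$ and $F_l$ are not joined in $H$ for $j\ne l$, because a witness of their union would lie in a single $D_i$. By minimality of the partition, $F_j\triangle F_l=B_{I_j\cup I_l}$ is a nonempty set outside $\mathcal S(H)$. By (J), $F_j$ and $F_l$ are not joined in $G$ either. Hence the sets $W_G(F_j)$ are pairwise disjoint.

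To prove (∗), work in $G$ and let $W$ be the union of $\{y\}$ and the given sets $W_j$. Consider a vertex $v\notin R_y\cup\{y\}$.

- If $v\in A$, then by (1) it lies in some $F_j$, so $v\in W\cup\mathrm{pa}_G(W)$.
- If $v\in W\setminus A$, then it has a child in $W$. Otherwise it would lie in some $F_j$ by the hypothesis of (∗), and then by (1) in a second set $F_l$. Having no child in $W$, it would lie in both $W_G(F_j)$ and $W_G(F_l)$, which are disjoint.

So $W$ witnesses $(A\setminus R_y)\cup(W\cap R_y)$. Step 3 now gives $A\in\mathcal S(G)$, which proves (∗).

By Step 4, whenever $F_j\cup\{y\}$ is not bad, we may take $W_j=W_G(F_j\cup\{y\})$ in (∗). Applying this to a bad set shows that some $F_j\cup\{y\}$ is bad. From now on we therefore fix a sink $y$ of $H$ and a bad set $A$ such that $B=A\setminus\{y\}$ lies in $\mathcal S(G)$ and $W_H(B)\subseteq W_H(A)$.

**Step 6: $H$ has at least three sinks.** Let $C$ be the largest set that is connected in $G$, contains $y$ and satisfies $C\setminus A\subseteq\mathrm{pa}_G(C)$. Put $A_0=A\setminus(C\cup\mathrm{pa}_G(C))$. Then $C$ witnesses $A\setminus A_0$ in $G$, so $A_0\neq\emptyset$. Moreover,
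$$\text{no subset of }A\text{ that contains }y\text{ and meets }A_0\text{ lies in }\mathcal S(G),\tag{2}$$
since a witness of such a subset would be contained in $C$.

The sets $B$ and $A\setminus A_0$ lie in $\mathcal S(G)$ and have union $A$. They are joined in $H$, by the choice of $A$ and because the second contains $y$. They are not joined in $G$, because $A$ is bad. By (J), their symmetric difference $A_0\cup\{y\}$ lies in $\mathcal S(H)$. By (2) it is bad, so $Z\subseteq A_0\cup\{y\}$.

Let $K$ be the district of $y$ in $H$. Then $K$ witnesses $Z\cap K$, and $A\subseteq K\cup\mathrm{pa}_H(K)$. If $Z\cap K=\{y\}$, then $K$ witnesses $\{a,y\}$ for any $a\in A_0$. By (2) this pair would be bad, which is impossible. So $Z\cap K$ meets $A_0$, and by (2) it is bad. Hence $Z\subseteq K$ and $|Z|\ge3$. Since $Z$ meets every district, $K=V$, and so $Z$ is the set of sinks of $H$.

**Step 7: contradiction.** Take two further sinks $y',y''$ of $H$. They lie in $B$ and are sinks of $G$, so both lie in $W_G(B)$. Split $A$ at $y'$ as in Step 5, and consider any $F_j\not\subseteq R_{y'}$.

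If $F_j\cup\{y'\}$ is not bad, Step 4 supplies $W_j$. If it is bad, then $y''\in F_j$ by Step 1, so $y''\in W_G(F_j)$. In that case put
$$W_j=W_G(F_j)\cup W_G(B).$$
This set is connected in $G$ and contains $y'$, and each of its vertices outside $A\cup F_j$ has a child in it. So (∗) applies at $y'$ and gives $A\in\mathcal S(G)$. This contradicts the choice of $A$. ∎

**Proof of Theorem 1.** By Lemma 2, every dense adjacency of $G$ is one of $H$. Since $\delta(H)\le\delta(G)$, the two graphs have the same dense adjacencies. In the Gaussian case, Proposition 2 and Lemma 3(b) finish the proof.

In the discrete case, $\mathcal N(G^\dagger)\subseteq\mathcal N(H)$, so $G^\dagger\preceq H$ by Lemma 6. Every densely adjacent pair of $H$ is adjacent in $G^\dagger$, so $\mathcal S(G^\dagger)=\mathcal S(H)$ by Lemma 7. The dimensions agree by Lemma 1(d), and the models are equal by Lemma 3(b). ∎

**Proof of Theorem 2.** (a) Faithfulness implies D-adjacency-faithfulness by Lemma 2. Suppose the latter holds for $G$, and let $P\in\mathcal N(H)$. Any pair that is not densely adjacent in $H$ is separated by a constraint true in $P$, so it is not densely adjacent in $G$. Thus $\delta(G)\le\delta(H)$, and D-adjacency-minimality follows.

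To see that the converses fail, let variable $2$ consist of two independent fair bits. Let variables $1$ and $3$ be copies of the first and second bit respectively, each flipped independently with probability $1/4$. This distribution is Markov to $1\to2\to3$. It is unfaithful, since $1$ and $3$ are independent. Marginalization and randomization act separately on the two independent bit-and-copy pairs. So every constraint separating $1$ and $2$, or $2$ and $3$, fails, and both weaker assumptions hold.

(b) Let $G_0$ satisfy Markov and Faithfulness with $P$, and let $G$ satisfy Markov and either of the weaker assumptions. The constraints defining $\mathcal N(G)$ hold in $P$, so $G_0$ entails them. Thus $\mathcal N(G_0)\subseteq\mathcal N(G)$. By the proof of (a), $G$ is D-adjacency-minimal in either case, so $\delta(G)\le\delta(G_0)$. Theorem 1 gives $\mathcal N(G)=\mathcal N(G_0)$, and hence $G$ satisfies Faithfulness. The other direction is part of (a). ∎
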